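\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Pd}{\mathcal{P}_2(\R^d)}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}

\title{Stable optimal transport maps need heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a fixed source measure $\rho$ on $\R^d$, the optimal transport map $T_\mu$ belongs to $L^2(\rho)$ as soon as the target $\mu$ has a finite second moment. The known uniform stability estimates for $\mu\mapsto T_\mu$ ask for more, namely a bounded support or a higher moment, and therefore do not cover any ball of the Wasserstein space.

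We show that for $d\geq2$, stability on balls is decided by the \emph{tails} of the source. Unless every half-space at distance $2r$ from the origin carries a fixed fraction of the mass of $\{|x|>r\}$, arbitrarily close targets can have almost orthogonal transport maps. This happens for Gaussian sources and for all compactly supported ones. Conversely, this tail condition, together with a mild upper bound on the density, implies H\"older stability on every ball. For a Student source we prove that $\|T_\mu-T_\nu\|_{L^2(\rho)}\leq 8d^{1/6}W_2(\mu,\nu)^{1/3}$ on the unit ball, and that no source achieves a larger exponent or a smaller order in $d$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main results.}
Throughout the paper $d\geq 2$, and a \emph{source} is an absolutely continuous probability measure $\rho$ on $\R^d$, identified with its density. By the theorems of Brenier \cite{brenier} and McCann \cite{mccann}, each probability measure $\mu$ is the image of $\rho$ under a $\rho$-a.e.\ unique gradient of a convex function, $T_\mu=\nabla\phi_\mu$. Write $M_2(\mu)=\int|y|^2\dd\mu$, and let $\Pd=\{M_2<\infty\}$ be endowed with the Wasserstein distance $W_2$. When $\rho,\mu\in\Pd$, the map $T_\mu$ is the optimal transport map. For any source,
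\begin{equation}\label{e:noncontract}
\|T_\mu\|_{L^2(\rho)}^2=M_2(\mu),\qquad W_2(\mu,\nu)\leq\|T_\mu-T_\nu\|_{L^2(\rho)}.
\end{equation}

Quantitative stability is the search for a converse to this inequality. It is needed in linearized optimal transport \cite{slepcev}, where one replaces $\mu$ by $T_\mu$ and is free to choose $\rho$. A converse which is uniform over $\Pd$ never holds (Remark \ref{r:global}), so it is natural to ask for one on bounded sets. Since dilating $\mu$ dilates $T_\mu$, it is enough to consider the unit ball $\Ball=\{M_2\leq1\}$ and the modulus of continuity
$$
\omega_\rho(\delta)=\sup\bigl\{\|T_\mu-T_\nu\|_{L^2(\rho)} \mid \mu,\nu\in\Ball,\ W_2(\mu,\nu)\leq\delta\bigr\}.
$$
This modulus is unchanged if $\rho$ is translated or dilated. To our knowledge, no source was known for which $\omega_\rho(\delta)\to0$ as $\delta\to0$.

Letrouit \cite{letrouit} asked which features of a source make its transport maps unstable. For compactly supported targets he found two: blow-up of the density, and proximity to configurations with several optimal plans. Our first result shows that on $\Ball$ there is a third one, \emph{light tails}, and that for regular densities it is the only one. Let $F(r)=\rho(\{|x|>r\})$. We say that $\rho$ has \emph{heavy tails in all directions} if there is $c>0$ such that
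\begin{equation}\label{e:H}
\rho(\{\langle x,e\rangle>2r\})\geq cF(r)\qquad\text{for all } r\geq0 \text{ and all unit vectors } e. \tag{H}
\end{equation}
We say that $\rho$ is \emph{regular} if its density is bounded and there are $C,\gamma,r_0>0$ such that
\begin{equation}\label{e:R}
\rho(x)\leq C\,\frac{F(r)}{r^d}\Bigl(\frac{r}{|x|}\Bigr)^{d+\gamma}\qquad\text{whenever } |x|\geq 2r\geq 2r_0. \tag{R}
\end{equation}
Regularity requires no smoothness, no lower bound and no connectedness of the support.

\begin{theorem}\label{t:tails}
Let $\rho$ be a source.
\begin{enumerate}[\rm(i)]
\item If \eqref{e:H} fails, then $\omega_\rho(\delta)\geq\sqrt2$ for every $\delta>0$.
\item If \eqref{e:H} holds and $\rho$ is regular, then $\omega_\rho(\delta)\leq C\delta^\alpha$ for some $C,\alpha>0$ and all $\delta>0$.
\end{enumerate}
In particular, for a regular source, $\mu\mapsto T_\mu$ is uniformly continuous on bounded subsets of $\Pd$ if and only if it is H\"older continuous on them, if and only if \eqref{e:H} holds.
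\end{theorem}

Condition \eqref{e:H} forces $F(2r)\geq cF(r)$, so some moment of $\rho$ must be infinite. Part (i) thus applies to every compactly supported source and to every log-concave source. For these, $\mu\mapsto T_\mu$ is in fact uniformly continuous on no ball of $\Pd$, whatever its center and radius (Proposition \ref{p:local}). Part (ii) applies to every density comparable to $(1+|x|)^{-d-\gamma}$ with $\gamma>0$. More generally, a density comparable to $(1+|x|)^{-d-\gamma}g(|x|)$ with $g$ bounded and non-increasing is regular, and it satisfies \eqref{e:H} exactly when $g(2r)\geq cg(r)$ for some $c>0$ and all $r$.

For Student (or generalized Cauchy) sources we obtain an explicit estimate.

\begin{theorem}\label{t:student}
Let $\beta>2d+2$, and let $\rho$ be the probability density proportional to $(1+|x|^2)^{-\beta/2}$. Then for all $\mu,\nu\in\Pd$,
\begin{equation}\label{e:student}
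\|T_\mu-T_\nu\|_{L^2(\rho)}\leq 5\beta^{1/6}\bigl(M_2(\mu)+M_2(\nu)\bigr)^{1/3}\,W_2(\mu,\nu)^{1/3}.
\end{equation}
In particular $\omega_\rho(\delta)\leq 8d^{1/6}\delta^{1/3}$ when $\beta=2d+3$.
\end{theorem}

Our last result says that no other source does better. This concerns the exponent, the dependence on the dimension, and the cost of asking the source to have many moments.

\begin{theorem}\label{t:optimal}
Let $\rho$ be any source.
\begin{enumerate}[\rm(i)]
\item There is $c_\rho>0$ such that $\omega_\rho(\delta)\geq c_\rho\delta^{1/3}$ for all small $\delta$.
\item One has $\omega_\rho(2/\sqrt d)\geq 1/14$.
\item If $\int|x|^s\dd\rho<\infty$ for some $s>0$, then $\omega_\rho(\delta)^2\geq 2(1-e^{-s\delta^2/8})$ for all $\delta>0$.
\end{enumerate}
Consequently, for every $d\geq2$ and $s>0$,
\begin{equation}\label{e:best}
\frac1{20}(d+s)^{1/6}\ \leq\ \inf_\rho\ \sup_{\delta>0}\ \frac{\omega_\rho(\delta)}{\delta^{1/3}}\ \leq\ 8(d+s)^{1/6},
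\end{equation}
where the infimum runs over all sources on $\R^d$ with a finite moment of order $s$.
\end{theorem}

The targets used in (i) and (ii) are supported in the closed unit ball of $\R^d$. With a Student source, it therefore costs nothing, either in the exponent or in the order in $d$, to pass from these targets to all of $\Ball$.

\subsection{Previous works.}
Gigli \cite{gigli} proved $\frac12$-H\"older stability at targets whose transport map is Lipschitz. For arbitrary targets in a compact set, H\"older estimates were obtained in \cite{berman,mdc,delmer,gluing}, and M\'erigot \cite{merigot} reached the sharp bound $W_1^{1/4}$ for bounded, compactly supported densities. The sharp bound $W_2^{1/3}$ was obtained in \cite{openai} for uniform measures on convex bodies. It was extended to classes of log-concave sources by Letrouit and Manole \cite{letrouitmanole} and by Ruan \cite{ruan}, and then to all of them by Wang and Wang \cite{ww2}, with constant $17d^{2/3}$ in the isotropic case. These map estimates concern bounded targets.

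Unbounded targets were treated under higher moment bounds by Delalande and M\'erigot \cite{delmer}. The result closest to our question is the following.

\begin{theorem}\cite[Theorem 2]{ww1}\label{t:ww}
Let $\rho\in\Pd$ have a density of bounded variation, and let $q>2$. There is $C>0$ such that for all $\mu,\nu\in\Pd$ with $\int|y|^q\dd\mu\leq1$,
$$
\|T_\mu-T_\nu\|_{L^2(\rho)}\leq W_2(\mu,\nu)+C\,W_2(\mu,\nu)^{\frac{q-2}{4q-2}}.
$$
\end{theorem}

The exponent is optimal over this class of sources \cite[Proposition 4]{ww1}, and it vanishes as $q\to2$. Theorem \ref{t:tails} determines what happens at $q=2$, and Theorem \ref{t:student} gives there a larger exponent than Theorem \ref{t:ww} gives for any $q$.

By Andoni, Naor and Neiman \cite{andoni}, the whole space $\Pd$ admits no bi-H\"older embedding into a Hilbert space when $d\geq3$. This is consistent with \eqref{e:student}, whose constant grows with the radius of the ball. Embeddings of sets defined by a moment bound, through linearized optimal transport and through other constructions, are studied by Letrouit and M\'erigot \cite{embedding}. Our subject is the map $\mu\mapsto T_\mu$ itself, and we claim no novelty for the mere existence of an embedding.

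Our proofs borrow several ideas.
\begin{itemize}
\item Rotating a two-point target comes from \cite{letrouit}, and a light, distant atom is used in \cite{ww1} for one specially built source. The quantile inequality of Lemma \ref{l:quantile} is what allows us to treat all sources.
\item Theorem \ref{t:tails}(ii) localizes, scale by scale, the duality gap argument of \cite{merigot,ww1}.
\item Theorem \ref{t:student} follows the scheme of \cite{delmer}: stability of potentials, then a reverse Poincar\'e inequality. Linear estimates for potentials are proved for log-concave sources in \cite{openai,ruan} by semi-discrete computations, and in \cite{letrouitmanole,ww2} by linearizing the Monge--Amp\`ere equation, with weights in \cite{ww2}. Our source is not log-concave. We use a second variation of the Borell--Brascamp--Lieb inequality, as done for weighted Poincar\'e inequalities in \cite{bobkovledoux,nguyen}.
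\item Theorem \ref{t:optimal}(i) extends to all sources the three-atom obstruction found on a cube in \cite{openai}. Theorem \ref{t:optimal}(ii) is the Fourier argument of Khot and Naor \cite{khotnaor}, applied to $W_2$; a bound of this kind for the Gaussian source is \cite[Proposition 5]{ww1}.
\end{itemize}

\section{Proof of Theorem \ref{t:tails}}

\subsection{Idea of the proof.}
A target in $\Ball$ may place all of its second moment on one atom of very small mass $m$. Its transport map is then supported on a half-space of mass $m$. For the map to be stable, two such half-spaces with nearby normals must share a fixed part of their mass. Their intersection lies further from the origin than they do, by a fixed factor on average, and iterating this produces heavy tails.

Conversely, under \eqref{e:H} the second moment of the target controls a weighted $\ell^2$ sum of the Lipschitz constants of the potential on dyadic balls. We prove a stability estimate on each dyadic annulus, and this control allows us to add them up.

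\subsection{Two-point targets.}
For a unit vector $e$ and $m\in(0,1)$, let
$$
q(e,m)=\max\{t\in\R\mid \rho(\{\langle x,e\rangle>t\})\geq m\},\qquad H(e,m)=\{\langle x,e\rangle>q(e,m)\}.
$$
Since $\rho$ gives no mass to hyperplanes, $\rho(H(e,m))=m$, and $q(\cdot,m)$ is bounded and upper semicontinuous. Let $q_*(m)$, $\bar q(m)$ and $q^*(m)$ be its infimum, average and supremum over the unit sphere. All three are non-increasing in $m$. If $m<1/2$, then $q(e,m)+q(-e,m)>0$, because otherwise $H(e,m)\cup H(-e,m)$ would have full measure. Together with Markov's inequality this gives, for every $s>0$,
\begin{equation}\label{e:markov}
0<\bar q(m)\leq\Bigl(\frac1m\int|x|^s\dd\rho\Bigr)^{1/s}\qquad (0<m<1/2).
\end{equation}

\begin{lemma}\label{l:quantile}
Let $\theta\in(0,\pi/2)$, and assume that $\eta:=1-\frac12\omega_\rho(2\sin\theta)^2$ is positive. Let $e_1,e_2$ be unit vectors making an angle $2\theta'\leq2\theta$, and let $e=(e_1+e_2)/(2\cos\theta')$ be their bisector. Then for all $m\in(0,1)$,
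\begin{equation}\label{e:quantile}
q(e,\eta m)\geq\frac{q(e_1,m)+q(e_2,m)}{2\cos\theta'}.
\end{equation}
Moreover,
\begin{equation}\label{e:growth}
\bar q(\eta m)\geq\frac{\bar q(m)}{\cos\theta},\qquad q_*(\eta m)\geq\frac{q_*(m)}{\cos\theta}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\eta<1$ by \eqref{e:noncontract}. The measures $\mu_i=(1-m)\delta_0+m\delta_{e_i/\sqrt m}$ belong to $\Ball$, and $W_2(\mu_1,\mu_2)\leq|e_1-e_2|\leq2\sin\theta$. Their transport maps are $T_{\mu_i}=m^{-1/2}e_i\one_{H(e_i,m)}$, the gradients of $m^{-1/2}(\langle x,e_i\rangle-q(e_i,m))_+$. Hence
$$
2-2\eta\geq\|T_{\mu_1}-T_{\mu_2}\|_{L^2(\rho)}^2\geq 2-\frac2m\,\rho\bigl(H(e_1,m)\cap H(e_2,m)\bigr).
$$
The intersection thus has mass at least $\eta m$. On it, $\langle x,e\rangle$ exceeds the right-hand side of \eqref{e:quantile}, which proves that inequality. For \eqref{e:growth}, take $\theta'=\theta$, rotate the triple $(e,e_1,e_2)$, and take the average or the infimum over all rotations.
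\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tails}(i)]
Assume that $\omega_\rho(\delta)<\sqrt2$ for some $\delta>0$; we prove \eqref{e:H}. Lemma \ref{l:quantile} applies with some $\theta\leq\pi/6$. By \eqref{e:growth} and the positivity of $\bar q(1/4)$, we have $q^*(m)\to+\infty$ as $m\to0$.

We first compare different directions. Choose $A>0$ with $\rho(\{|x|<A\})\geq1/2$, so that $q_*(m)\geq-A$ for $m\leq1/2$. Let $e,e_1$ make an angle $\theta'\leq\theta$, and let $e_2$ be the reflection of $e_1$ in the line $\R e$. Since $\lambda=1/(2\cos\theta')$ lies in $[\frac12,\frac34]$, \eqref{e:quantile} gives for $m\leq1/2$
$$
q(e,\eta m)+2A\geq\lambda\bigl(q(e_1,m)+A\bigr)+2(1-\lambda)A\geq\tfrac12\bigl(q(e_1,m)+2A\bigr).
$$
Any two unit vectors are joined by $n=\lceil\pi/\theta\rceil$ such steps. Therefore $q_*(\eta^nm)+2A\geq2^{-n}q^*(m)$, and there is $m_0\leq1/2$ such that $q_*(\eta^nm)\geq2^{-n-1}q^*(m)>0$ for $m\leq m_0$. Applying the second inequality of \eqref{e:growth} a fixed number of times, we find $c_1\in(0,1)$ such that
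\begin{equation}\label{e:harnack}
q_*(c_1m)\geq2\sqrt d\,q^*(m)\qquad(0<m\leq m_0).
\end{equation}

Now let $r\geq0$ with $F(r)>0$, and set $m=m_0F(r)/(2d)$. One of the $2d$ half-spaces $\{\pm x_i>r/\sqrt d\}$ has mass at least $m$, so $q^*(m)\geq r/\sqrt d$. By \eqref{e:harnack}, $q(e,c_1m)\geq2r$ for every $e$. This means that $\rho(\{\langle x,e\rangle>2r\})\geq c_1m$, which is \eqref{e:H}.
\end{proof}

\subsection{Preliminary computations for the converse.}
We now assume that $\rho$ is regular and satisfies \eqref{e:H}. After a dilation we may take $r_0=1$, and we may also assume $\gamma\leq1$. Until the end of the proof, $c$ and $C$ denote positive constants depending only on $\rho$.

For $k\geq0$ let $B_k=\{|x|\leq2^k\}$ and $m_k=F(2^k)$. Let $A_0=B_0$, and $A_k=B_k\setminus B_{k-1}$ for $k\geq1$. For all $j,k\geq0$ we have
\begin{equation}\label{e:masses}
m_{k+1}\geq cm_k>0,\qquad m_{k+j}\leq C2^{-\gamma j}m_k,\qquad \rho\leq C2^{-kd}m_k\ \text{ on }A_k.
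\end{equation}
The first bound follows from \eqref{e:H}, and the second from integrating \eqref{e:R} with $r=2^k$. The third is \eqref{e:R} with $r=2^{k-2}$ when $k\geq2$, and the boundedness of $\rho$ when $k\leq1$. In particular $\rho(A_k)\leq Cm_k$.

Let $\mu,\nu\in\Ball$ and $\delta=W_2(\mu,\nu)$. Since $\rho$ charges every half-space, the convex functions $\phi=\phi_\mu$ and $\psi=\phi_\nu$ are finite on $\R^d$. We normalize them by $\phi(0)=\psi(0)=0$ and set $u=\phi-\psi$. Let $L_k$ be the largest norm of a subgradient of $\phi$ or $\psi$ at a point of $B_{k+1}$.

\begin{lemma}\label{l:lip}
One has $\sum_{k\geq0}m_kL_k^2\leq C$.
\end{lemma}

\begin{proof}
Suppose for instance that $L_ke\in\partial\phi(x_0)$, with $x_0\in B_{k+1}$ and $|e|=1$. Let $E_k=\{\langle x,e\rangle>2^{k+2}\}\cap B_{k+J}$. By \eqref{e:H} and \eqref{e:masses}, $\rho(E_k)\geq cm_k$ if $J$ is a large enough integer, independent of $k$. For a.e.\ $x\in E_k$, the monotonicity of $\partial\phi$ gives
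$$
2^{k+J+1}|\nabla\phi(x)|\geq\langle\nabla\phi(x),x-x_0\rangle\geq L_k\langle e,x-x_0\rangle\geq2^{k+1}L_k.
$$
Hence $m_kL_k^2\leq C\int_{E_k}(|\nabla\phi|^2+|\nabla\psi|^2)\dd\rho$. Each point belongs to at most $J$ of the sets $E_k$, and $M_2(\mu)+M_2(\nu)\leq2$.
\end{proof}

By the gluing lemma there are random variables $X,X'$, both of law $\rho$, such that $(\nabla\phi(X),\nabla\psi(X'))$ is an optimal coupling of $\mu$ and $\nu$. Set
$$
\Delta=|\nabla\phi(X)-\nabla\psi(X')|,\qquad G=\psi(X)-\psi(X')-\langle\nabla\psi(X'),X-X'\rangle\geq0.
$$
Then $\E\Delta^2=\delta^2$, and the convexity of $\phi$ yields
\begin{equation}\label{e:increment}
u(X')-u(X)\geq G-\Delta|X-X'|.
\end{equation}

The gap $G$ controls $\nabla u(X)$, as follows. For all $z$ we have $\psi(z)\geq\psi(X)+\langle\nabla\psi(X'),z-X\rangle-G$. Take $z=X\pm t\mathbf e_i$, where $t>0$ and $(\mathbf e_i)$ is the canonical basis. This shows that $\partial_i\psi(X')$ is within $G/t$ of the interval $[\partial_i\psi(X-t\mathbf e_i),\partial_i\psi(X+t\mathbf e_i)]$, which contains $\partial_i\psi(X)$. Thus
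\begin{equation}\label{e:gap}
|\nabla u(X)|\leq\Delta+\frac{dG}{t}+O_t(X),\qquad O_t(x):=\sum_{i=1}^d\bigl(\partial_i\psi(x+t\mathbf e_i)-\partial_i\psi(x-t\mathbf e_i)\bigr)\geq0.
\end{equation}
If $t\leq2^k$, the integral of the $i$-th term of $O_t$ along a chord of $B_k$ parallel to $\mathbf e_i$ telescopes, and is at most $4tL_k$. With \eqref{e:masses} we obtain
\begin{equation}\label{e:osc}
\int_{A_k}O_t\dd\rho\leq C2^{-k}t\,m_kL_k.
\end{equation}

\subsection{End of the proof of Theorem \ref{t:tails}.}
Fix an integer $j\geq1$. We shall bound $G$ on $\{X\in A_k\}$ using only the scales between $2^{k-j}$ and $2^{k+j}$. Let $Z=\max(|X|,|X'|)$ and
$$
\Omega_k=\{2^{k-j}<Z\leq2^{k+j}\}\cup\{X\in A_k\},\qquad\delta_k^2=\E[\Delta^2\one_{\Omega_k}].
$$
By \eqref{e:masses}, $\P(\Omega_k)\leq C^jm_k$. Each outcome lies in at most $2j+1$ of the events $\Omega_k$. Consequently
\begin{equation}\label{e:deltak}
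\E[\Delta\one_{\Omega_k}]\leq C^j\sqrt{m_k}\,\delta_k,\qquad\sum_k\delta_k^2\leq(2j+1)\delta^2.
\end{equation}

Fix $k$ and let $\Lambda=2^{k+1}L_k$. We have $|u|\leq\Lambda$ on $B_k$, and $|u(x)|\leq2^{-j}\Lambda$ for $|x|\leq2^{k-j}$. Define
$$
\chi(a)=\int_0^a\one_{\{2^{-j}\Lambda<|b|<2\Lambda\}}\dd b,\qquad D=\chi(u(X'))-\chi(u(X)).
$$
Since $X$ and $X'$ have the same law, $\E D_+=\E D_-$. The function $\chi$ is non-decreasing and $1$-Lipschitz, so $D_-\leq2Z\Delta$ by \eqref{e:increment}. Moreover $|D|\leq4\Lambda$, and $D=0$ when $Z\leq2^{k-j}$. Hence
$$
\E D_+\leq2^{k+j+1}\E[\Delta\one_{\Omega_k}]+8\Lambda m_{k+j}.
$$
If $X\in A_k$, then $[u(X),u(X)+\Lambda]\subset[-2\Lambda,2\Lambda]$, so that $\min((u(X')-u(X))_+,\Lambda)\leq D_++2^{1-j}\Lambda$. Using \eqref{e:increment} again, we get on this event
$$
\min(G,\Lambda)\leq D_++2^{1-j}\Lambda+2^{k+j+1}\Delta+\Lambda\one_{\{Z>2^{k+j}\}}.
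$$
We take expectations and use \eqref{e:masses}:
\begin{equation}\label{e:localgap}
\E\bigl[\min(G,\Lambda)\one_{\{X\in A_k\}}\bigr]\leq C2^{k-\gamma j}m_kL_k+2^{k+j+2}\,\E[\Delta\one_{\Omega_k}].
\end{equation}

Choose $t=2^{k-\gamma j/2}$. On $\{X\in A_k\}$ we may replace $G$ by $\min(G,\Lambda)$ in \eqref{e:gap}, because $|\nabla u(X)|\leq2L_k\leq\Lambda/t$. Combining this with \eqref{e:osc}, \eqref{e:deltak} and \eqref{e:localgap},
$$
\int_{A_k}|\nabla u|^2\dd\rho\leq2L_k\int_{A_k}|\nabla u|\dd\rho\leq C2^{-\gamma j/2}m_kL_k^2+C^j\sqrt{m_k}L_k\,\delta_k.
$$
We sum over $k$, using Lemma \ref{l:lip} and the Cauchy--Schwarz inequality. For some $C_0>1$ and every $j\geq1$,
$$
\|T_\mu-T_\nu\|_{L^2(\rho)}^2\leq C_02^{-\gamma j/2}+C_0^j\delta.
$$
For small $\delta>0$, taking the largest $j$ with $C_0^j\leq\delta^{-1/2}$ bounds the right-hand side by a constant times a positive power of $\delta$. Since $\omega_\rho\leq2$, Theorem \ref{t:tails} is proved. \qed

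\medskip
The instability of light-tailed sources is not specific to balls around a Dirac mass.

\begin{proposition}\label{p:local}
If all moments of $\rho$ are finite, then $\mu\mapsto T_\mu$ is uniformly continuous on no non-empty open subset of $\Pd$.
\end{proposition}

\begin{proof}
Such a set contains a ball of some radius $2r$ around a measure $\mu_0$ supported in some $\{|y|\leq R\}$. For small $m$ it thus contains all the measures $(1-m)\mu_0+m\delta_{re/\sqrt m}$ with $|e|=1$. Let $S(e,m)$ be the set, of mass $m$, which is sent to the distant atom. Two of these maps differ by at least $r/(2\sqrt m)$ on the symmetric difference of the corresponding sets. Uniform continuity would therefore provide $\theta\in(0,\pi/2)$ such that $\rho(S(e_1,m)\cap S(e_2,m))\geq m/2$ whenever $e_1,e_2$ make the angle $2\theta$.

For small $m$, the complement of $B=\{|x|\leq m^{-1/4}\}$ has mass at most $m/4$, so $(H(e,2m)\cap B)\setminus S(e,m)$ has positive mass. Monotonicity of the transport map between a point of this set and $x\in S(e,m)\cap B$ gives, almost everywhere, $\langle x,e\rangle>q(e,2m)-2Rm^{1/4}/r$. Arguing as in Lemma \ref{l:quantile}, we find
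$$
\bar q(m/4)\geq\frac{\bar q(2m)-2Rm^{1/4}/r}{\cos\theta}.
$$
As $\bar q(2m)\geq\bar q(1/4)>0$, there is $\lambda>1$ such that $\bar q(m/4)\geq\lambda\bar q(2m)$ for all small $m$. This contradicts \eqref{e:markov} for large $s$.
\end{proof}

\begin{remark}
Some assumption besides \eqref{e:H} is needed in Theorem \ref{t:tails}(ii). The average of a Student density and of the singular density of \cite{letrouit} satisfies \eqref{e:H} and is even, so the proof given there still excludes any H\"older estimate. We do not have a necessary and sufficient condition which covers irregular sources.
\end{remark}

\section{Proof of Theorem \ref{t:student}}

\subsection{Idea of the proof.}
In this section $V(x)=1+|x|^2$, $b=\beta/2>d+1$, and $\rho$ is proportional to $V^{-b}$. At infinity, $u/\sqrt V$ scales like $\nabla u$. This suggests measuring potentials in $L^2(V^{-1}\rho)$, and in this norm the two halves of the argument close with second moments only.

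\begin{proposition}\label{p:potentials}
Let $\mu,\nu$ be finitely supported, with potentials normalized by $\int\phi_\mu\dd\rho=\int\phi_\nu\dd\rho=0$. Then
$$
\beta\int\frac{(\phi_\mu-\phi_\nu)^2}{V}\dd\rho\leq W_2(\mu,\nu)^2.
$$
\end{proposition}

\begin{proposition}\label{p:reverse}
Let $\phi,\psi$ be convex Lipschitz functions on $\R^d$, let $u=\phi-\psi$, and set
$$
M^2=\int(|\nabla\phi|^2+|\nabla\psi|^2)\dd\rho,\qquad U^2=\beta(\beta+d)\int\frac{u^2}{V}\dd\rho.
$$
Then $\|\nabla u\|_{L^2(\rho)}\leq\frac92M^{2/3}U^{1/3}$.
\end{proposition}

The Lipschitz constants do not enter the second estimate. The first one is an equality when $\nu$ is a translate of $\mu$. To prove it we use the following form of the Borell--Brascamp--Lieb inequality.

\begin{theorem}\cite{borell,brascamplieb}\label{t:bbl}
Let $p>d$, let $J$ be an open interval, and let $\Phi:\R^d\times J\to(0,+\infty]$ be convex. If $I(\tau)=\int\Phi(x,\tau)^{-p}\dd x$ is positive and finite on $J$, then $I^{-1/(p-d)}$ is convex on $J$.
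\end{theorem}

\subsection{Preliminary computations.}
For an $N$-tuple $a=(a_1,\ldots,a_N)$ of affine functions with slopes $y_1,\ldots,y_N$, consider the cells
$$
C_i(a)=\{x\in\R^d\mid a_i(x)\geq a_j(x)\text{ for all }j\}.
$$
Let $\mathcal A$ be the open set of tuples whose slopes are distinct and whose cells all have non-empty interior. We recall the first variation formula for cells.

\begin{lemma}\label{l:cells}
Let $f$ be continuous, with $|f(x)|\leq C(1+|x|)^{-d-1}$. Then $a\mapsto\int_{C_i(a)}f\dd x$ is of class $C^1$ on $\mathcal A$, and its derivative in the direction $u=(u_1,\ldots,u_N)$ is
\begin{equation}\label{e:firstvar}
\sum_{j\neq i}\int_{C_i(a)\cap C_j(a)}\frac{u_i-u_j}{|y_i-y_j|}\,f\dd\mathcal H^{d-1}.
\end{equation}
If $f>0$, the linear map which sends a tuple of constants $u\in\R^N$ to the vector with coordinates \eqref{e:firstvar} has kernel $\R(1,\ldots,1)$, and its range is the space of vectors with zero sum.
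\end{lemma}

\begin{proof}
For fixed $i$, the hyperplanes $P_j=\{a_i=a_j\}$, $j\neq i$, are distinct. Indeed, if $P_j=P_k$, one of $a_i,a_j,a_k$ is a strict convex combination of the other two, and its cell lies in $P_j$. Hence the indicator function of the constraints other than the $j$-th is continuous at $\mathcal H^{d-1}$-a.e.\ point of $P_j$.

If $f$ has compact support, move the hyperplanes one at a time. The outward normal velocity of $P_j$ is $(u_i-u_j)/|y_i-y_j|$, and dominated convergence gives both \eqref{e:firstvar} and its continuity in $a$. The general case follows by truncating $f$, since $\int_{P\cap\{|x|>R\}}(1+|x|)^{-d}\dd\mathcal H^{d-1}\to0$ as $R\to\infty$, uniformly over hyperplanes $P$.

For constant $u_i$ and $f>0$, \eqref{e:firstvar} is the Laplacian of a weighted graph, in which two cells are adjacent if they share a facet. This graph is connected, since finitely many affine subspaces of codimension two do not disconnect $\R^d$.
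\end{proof}

The next lemma is the infinitesimal form of Proposition \ref{p:potentials}.

\begin{lemma}\label{l:infinitesimal}
Let $a\in\mathcal A$, $C_i=C_i(a)$, and let $u_1,\ldots,u_N$ be affine functions with slopes $v_1,\ldots,v_N$. Assume that
\begin{equation}\label{e:constraints}
\frac{\rm d}{{\rm d}t}\Big|_{t=0}\rho(C_i(a+tu))=0\quad\text{for all }i,\qquad\sum_i\int_{C_i}u_i\dd\rho=0.
\end{equation}
Then
$$
\beta\sum_i\int_{C_i}\frac{u_i^2}{V}\dd\rho\leq\sum_i\rho(C_i)|v_i|^2.
$$
\end{lemma}

\begin{proof}
By Lemma \ref{l:cells} with $f=V^{1-b}$ and the second condition in \eqref{e:constraints}, there is a tuple of constants $g\in\R^N$ such that the cells $C_i^\tau=C_i(a+\tau g)$ satisfy
\begin{equation}\label{e:choiceg}
\frac{\rm d}{{\rm d}\tau}\Big|_{\tau=0}\int_{C_i^\tau}V^{1-b}\dd x=(b-1)\int_{C_i}u_iV^{-b}\dd x\qquad\text{for all }i.
\end{equation}
For small $|\tau|$, set
$$
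V_i(x,\tau)=1+\Bigl|x+\frac\tau2v_i\Bigr|^2+\tau u_i(0)=V(x)+\tau u_i(x)+\frac{\tau^2}4|v_i|^2,\qquad I_i(\tau)=\int_{C_i^\tau}V_i(x,\tau)^{1-b}\dd x.
$$
The function $V_i$ is positive and jointly convex. The set $\{(x,\tau)\mid x\in C_i^\tau\}$ is convex, because the $g_i$ are constants. By Theorem \ref{t:bbl} with $p=b-1$, a negative power of $I_i$ is convex.

Since $u_i/V$ is bounded, we have, uniformly in $x$,
\begin{equation}\label{e:taylor}
V_i^{1-b}=V^{1-b}-(b-1)\tau u_iV^{-b}+\frac{(b-1)\tau^2}4\Bigl(\frac{\beta u_i^2}V-|v_i|^2\Bigr)V^{-b}+O(|\tau|^3V^{1-b}).
\end{equation}
Together with \eqref{e:choiceg}, this shows that $I_i'(0)=0$. A critical point of a convex function is a minimum, so $I_i(\tau)\leq I_i(0)$.

We now integrate \eqref{e:taylor} over $C_i^\tau$ and sum over $i$. The first term contributes $\int_{\R^d}V^{1-b}\dd x=\sum_iI_i(0)$. The second contributes $-(b-1)\tau Q(\tau)$, where $Q(\tau)=\sum_i\int_{C_i^\tau}u_iV^{-b}\dd x$. We have $Q(0)=0$. Moreover, exchanging $i$ and $j$,
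$$
Q'(0)=\sum_i\sum_{j\neq i}\int_{C_i\cap C_j}\frac{(g_i-g_j)u_i}{|y_i-y_j|}V^{-b}\dd\mathcal H^{d-1}=\sum_ig_i\sum_{j\neq i}\int_{C_i\cap C_j}\frac{u_i-u_j}{|y_i-y_j|}V^{-b}\dd\mathcal H^{d-1},
$$
which vanishes by the first condition in \eqref{e:constraints}. Hence $\tau Q(\tau)=o(\tau^2)$, and
$$
0\geq\sum_i\bigl(I_i(\tau)-I_i(0)\bigr)=\frac{(b-1)\tau^2}4\sum_i\int_{C_i}\Bigl(\frac{\beta u_i^2}V-|v_i|^2\Bigr)V^{-b}\dd x+o(\tau^2).
$$
Dividing by $\tau^2$ and letting $\tau\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{p:potentials}.}
Let $\sum_{i=1}^Nm_i\delta_{(y_i,z_i)}$ be an optimal coupling of $\mu$ and $\nu$, with distinct pairs and $m_i>0$. Set $v_i=z_i-y_i$, $y_i(t)=y_i+tv_i$ and $\mu_t=\sum_im_i\delta_{y_i(t)}$. Since $\langle y_i-y_j,z_i-z_j\rangle\geq0$, the points $y_i(t)$ are distinct for $0<t<1$. For such $t$, the potential $\phi_t$ of $\mu_t$ equals $\max_ia_i(t)$, where $a(t)\in\mathcal A$ has slopes $y_i(t)$ and $\rho(C_i(a(t)))=m_i$.

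Normalize first by $a_1(t)(0)=0$. Lemma \ref{l:cells}, the implicit function theorem and the uniqueness of potentials show that $a(t)$ is of class $C^1$ on $(0,1)$. Then $t\mapsto\int\phi_t\dd\rho$ is $C^1$, with derivative $\sum_i\int_{C_i(a(t))}\dot a_i(t)\dd\rho$. Subtracting this function, we may normalize by $\int\phi_t\dd\rho=0$ instead, and $u=\dot a(t)$ then satisfies \eqref{e:constraints}.

By dominated convergence, $t\mapsto\phi_t$ is a $C^1$ curve in $L^2(V^{-1}\rho)$, whose derivative equals $\dot a_i(t)$ on $C_i(a(t))$. By Lemma \ref{l:infinitesimal}, its speed is at most
$$
\beta^{-1/2}\Bigl(\sum_im_i|v_i|^2\Bigr)^{1/2}=\beta^{-1/2}W_2(\mu,\nu).
$$
Finally, the $\phi_t$ are uniformly Lipschitz and have mean zero. Any locally uniform limit as $t\to0$ is a convex function with mean zero whose gradient sends $\rho$ to $\mu$, so $\phi_t\to\phi_\mu$. Likewise $\phi_t\to\phi_\nu$ as $t\to1$. Fatou's lemma concludes the proof. \qed

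\subsection{Proof of Proposition \ref{p:reverse}.}
We work on a line parallel to the $k$-th axis, with coordinate $t=x_k$. Let $w=V^{-b}$ on this line, and let $\|\cdot\|$ be the norm of $L^2(w\dd t)$. Define the length scale
$$
\ell=\ell_k=\frac VS,\qquad S=(\beta^2t^2+\beta V)^{1/2}.
$$
Then
$$
\frac{|w'|}w=\frac{\beta|t|}V\leq\frac1\ell,\qquad|\ell'|=\frac{|t|}S\,\Bigl|2-(\beta+1)\frac{\beta V}{S^2}\Bigr|\leq1.
$$
Fix $h\in(0,1)$, and let $\kappa=(1-h)^{-1}$ and $\Theta(t)=t+h\ell(t)$. The map $\Theta$ is a diffeomorphism of $\R$ with $\kappa^{-1}\leq\Theta'\leq\kappa$. Also
$$
|\log w(\Theta(t))-\log w(t)|\leq\int_0^{h\ell(t)}\frac{{\rm d}r}{\ell(t)-r}=\log\kappa.
$$
Thus the image of the measure $w\dd t$ under $\Theta$ lies between $\kappa^{-2}w\dd t$ and $\kappa^2w\dd t$. For $f\in L^2(w\dd t)$ and $f\in L^1(w\dd t)$ respectively, it follows that
\begin{equation}\label{e:shift}
\|f\circ\Theta\|\leq\kappa\|f\|,\qquad\int(f\circ\Theta-f)w\dd t\leq(\kappa^2-1)\int|f|w\dd t\leq2h\kappa^2\int|f|w\dd t.
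\end{equation}
For real numbers $p\geq q$ one has $(p-q)^2\leq2(p|p|-q|q|)$. Since $\phi'$ is non-decreasing, \eqref{e:shift} with $f=\phi'|\phi'|$ gives
$$
\|\phi'\circ\Theta-\phi'\|^2\leq4h\kappa^2\|\phi'\|^2,
$$
and the same holds for $\psi$.

Consider the difference quotient $D_hf=(f\circ\Theta-f)/(h\ell)$. By convexity $0\leq D_h\phi-\phi'\leq\phi'\circ\Theta-\phi'$, and similarly for $\psi$. Therefore
$$
\|D_hu-u'\|^2\leq4h\kappa^2(\|\phi'\|^2+\|\psi'\|^2).
$$
On the other hand $\ell\circ\Theta\leq(1+h)\ell$, so \eqref{e:shift} with $f=u/\ell$ gives
$$
\|D_hu\|\leq\frac{(1+h)\kappa+1}h\,\|u/\ell\|=\frac{2\kappa}h\,\|u/\ell\|.
$$
We integrate the squared norms over all parallel lines and sum over $k$. Since
$$
\sum_{k=1}^d\ell_k^{-2}=\frac{\beta^2|x|^2+d\beta V}{V^2}\leq\frac{\beta(\beta+d)}V,
$$
the triangle inequality yields
$$
\|\nabla u\|_{L^2(\rho)}\leq\frac2{1-h}\Bigl(\frac Uh+\sqrt h\,M\Bigr).
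$$
We may assume $U,M>0$. Let $h=(U/M)^{2/3}$. If $h\leq1/10$, the right-hand side is at most $\frac{40}9M^{2/3}U^{1/3}$. Otherwise we simply write $\|\nabla u\|_{L^2(\rho)}\leq\sqrt2M\leq\sqrt{20}\,M^{2/3}U^{1/3}$. Both constants are less than $9/2$. \qed

\subsection{End of the proof of Theorem \ref{t:student}.}
For finitely supported $\mu,\nu$, apply Proposition \ref{p:reverse} to the normalized potentials. We have $M^2=M_2(\mu)+M_2(\nu)$, and by Proposition \ref{p:potentials},
$$
U^2\leq(\beta+d)W_2(\mu,\nu)^2\leq\tfrac32\beta\,W_2(\mu,\nu)^2.
$$
As $\frac92(\frac32)^{1/6}<5$, this gives \eqref{e:student}. Finitely supported measures are dense in $\Pd$, and $\mu\mapsto T_\mu$ is continuous from $\Pd$ to $L^2(\rho)$ since $\rho\in\Pd$ \cite{brenier}. So \eqref{e:student} holds in general. For $\beta=2d+3\leq\frac72d$, the last assertion follows from $5\cdot2^{1/3}(\frac72)^{1/6}<8$. \qed

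\section{Proof of Theorem \ref{t:optimal}}

\subsection{The exponent.}
We use targets in the plane spanned by $\mathbf e_1,\mathbf e_2$. Their transport maps depend only on $(x_1,x_2)$, so we may replace $\rho$ by its marginal and assume $d=2$.

For a compact interval $I$ with rational endpoints, let $p_I(a)=\int_I\rho(x_1,a)\dd x_1$. Almost every $a$ is a Lebesgue point of all the functions $p_I$. By Fubini's theorem we can choose such an $a$, and two disjoint intervals $I^-,I^+$ of this kind, with $p_{I^\pm}(a)>0$. After translating and dilating $\rho$, we may assume that $a=0$, $I^-\subset(-\infty,-1]$ and $I^+\subset[1,+\infty)$. There is then $c>0$ such that for all small $t>0$,
\begin{equation}\label{e:strips}
\rho(I^\pm\times(0,t))\geq ct,\qquad\rho(I^\pm\times(-t,0))\geq ct.
\end{equation}
Let $p=\rho(\{x_2>0\})\in(0,1)$. For small $m>0$, set $\theta=2m/c$ and
$$
\mu^\pm=\Bigl(p-\frac m2\Bigr)\delta_{\mathbf e_2}+\Bigl(1-p-\frac m2\Bigr)\delta_{-\mathbf e_2}+m\,\delta_{\pm\theta\mathbf e_1}.
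$$
The map $T_{\mu^\pm}$ is the gradient of a maximum of three affine functions. Up to a constant, this maximum is $\max(|x_2-a^\pm|,\pm\theta(x_1-z^\pm))$ for some real numbers $a^\pm,z^\pm$. The set sent to $\pm\theta\mathbf e_1$ is the wedge
$$
S^\pm=\{|x_2-a^\pm|<\pm\theta(x_1-z^\pm)\},\qquad\rho(S^\pm)=m.
$$
The sets sent to $\mathbf e_2$ and $-\mathbf e_2$ lie in $\{x_2\geq a^\pm\}$ and $\{x_2\leq a^\pm\}$ respectively. Comparing masses and using \eqref{e:strips}, we get $|a^\pm|\leq m/c$.

If $z^+\leq0$, then $S^+$ contains $I^+\times(-m/c,m/c)$, whose mass is at least $2m$. This is impossible, so $S^+\subset\{x_1>0\}$. In the same way $S^-\subset\{x_1<0\}$. Almost everywhere on $S^+\cup S^-$, one of the two maps is therefore $\pm\mathbf e_2$ while the other is orthogonal to $\mathbf e_2$. Hence
$$
\|T_{\mu^+}-T_{\mu^-}\|_{L^2(\rho)}\geq\sqrt{2m},\qquad W_2(\mu^+,\mu^-)\leq2\theta\sqrt m=\frac4c\,m^{3/2},
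$$
which proves (i).

\subsection{The dimension.}
We follow \cite{khotnaor}. Write $|z|$ for the Hamming weight of $z\in\mathbb F_2^d$. The number $N$ of words of weight at most $d/10$ satisfies $N\leq2^{0.47d}$, since the binary entropy of $1/10$ is less than $0.47$. Let $\mathcal D$ be a maximal linear subspace of $\mathbb F_2^d$ whose non-zero elements have weight larger than $d/10$. By maximality, each coset of $\mathcal D$ contains a word of weight at most $d/10$. Thus $\mathcal C=\mathcal D^\perp$ has at most $N$ elements.

For $z\in\mathbb F_2^d$, let $\mu_z$ be the uniform measure on the points $d^{-1/2}((-1)^{\zeta_1},\ldots,(-1)^{\zeta_d})$ with $\zeta\in z+\mathcal C$. These are unit vectors, and $W_2(\mu_z,\mu_{z+\mathbf e_i})\leq2/\sqrt d$. Let $z,z'$ be independent and uniform. With probability at least $1-N^22^{-d}\geq1-2^{-0.12}>0.07$, the Hamming distance from $z+z'$ to $\mathcal C$ exceeds $d/10$, and in that case $W_2(\mu_z,\mu_{z'})^2\geq0.4$.

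The $L^2(\rho)$-valued function $\Psi(z)=T_{\mu_z}$ is invariant under translation by $\mathcal C$, so its Fourier--Walsh coefficients $\widehat\Psi(\xi)$ vanish unless $\xi\in\mathcal D$. With $i$ uniform in $\{1,\ldots,d\}$, Parseval's identity gives
$$
\E\|\Psi(z+\mathbf e_i)-\Psi(z)\|^2=\frac4d\sum_{\xi\in\mathcal D}|\xi|\,\|\widehat\Psi(\xi)\|^2\geq\frac25\sum_{\xi\neq0}\|\widehat\Psi(\xi)\|^2=\frac15\,\E\|\Psi(z)-\Psi(z')\|^2.
$$
By \eqref{e:noncontract}, the last quantity is at least $\frac15\cdot0.07\cdot0.4>14^{-2}$. This proves (ii).

\subsection{End of the proof of Theorem \ref{t:optimal}.}
We prove (iii). If $\delta\geq2$, the Dirac masses at two opposite unit vectors show that $\omega_\rho(\delta)=2$. Otherwise write $\delta=2\sin\theta$ with $\theta\in(0,\pi/2)$, and let $\eta=1-\frac12\omega_\rho(\delta)^2$, which we may assume positive. By \eqref{e:growth} and \eqref{e:markov}, for all $k\geq1$,
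$$
0<(\cos\theta)^{-k}\,\bar q(1/4)\leq\bar q(\eta^k/4)\leq\eta^{-k/s}\Bigl(4\int|x|^s\dd\rho\Bigr)^{1/s}.
$$
Letting $k\to\infty$, we get $\eta\leq(\cos\theta)^s=(1-\delta^2/4)^{s/2}\leq e^{-s\delta^2/8}$, which is (iii).

It remains to check \eqref{e:best}. Let $K=\sup_{\delta>0}\omega_\rho(\delta)\delta^{-1/3}$. Part (ii) gives $K\geq d^{1/6}/(14\cdot2^{1/3})$, and part (iii) with $\delta=\sqrt{8/s}$ gives $K\geq(s/8)^{1/6}$. Since $\max(d,s)\geq(d+s)/2$ and $14\sqrt2<20$, the lower bound follows. For the upper bound, take the Student source with $\beta=2d+2+s\leq3(d+s)$. Its moment of order $s$ is finite, and Theorem \ref{t:student} gives $K\leq5\cdot2^{1/3}3^{1/6}(d+s)^{1/6}\leq8(d+s)^{1/6}$. \qed

\begin{remark}\label{r:global}
For no source is $\mu\mapsto T_\mu$ uniformly continuous on all of $\Pd$. By dilating the targets it would then be Lipschitz, in contradiction with Theorem \ref{t:optimal}(i).
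\end{remark}

\begin{remark}
The proof of Theorem \ref{t:optimal}(ii) uses nothing about $T_\mu$ except the inequality in \eqref{e:noncontract}. The order $d^{1/6}$ is therefore the best possible $\frac13$-H\"older constant among all maps from $\Ball$ to a Hilbert space which do not decrease distances, whether or not they come from optimal transport.
\end{remark}

\end{document}
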